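\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,proof}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\nm}{\mathrel{|\!\!\sim}}
\newcommand{\fm}{\mathrm{Fm}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\maxh}{\hat{\mathcal{H}}}
\newcommand{\cL}{\mathsf{L}}
\newcommand{\cA}{\mathsf{A}}
\newcommand{\cR}{\mathsf{R}}
\newcommand{\cU}{\mathsf{U}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cnt}{\mathrm{Cnt}}
\newcommand{\Mul}{\mathrm{Mul}}
\DeclareMathOperator*{\argmin}{arg\,min}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[Leave-one-out rules are undecidable]{Leave-one-out rules for likelihood-based reasoning are undecidable with three hypotheses}
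\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Baldi, Corsi and Hosni have introduced consequence relations in which a multiset of data selects the hypotheses it rejects least, together with a rule, (UMO), whose premisses require a conclusion to survive the deletion of any one datum. We show that, for each fixed number $n\geq 3$ of hypotheses, the schematic rules of this shape which are valid for their likelihood-based consequence form a $\Pi^0_1$-complete set. Hence no effective calculus derives exactly these rules. The same holds for their consequence based on p-values, and for their blueprint consequence with finite degrees of rejection. The bound is sharp: over fixed disjoint languages, validity for the likelihood-based consequence is decidable if and only if there are only two hypotheses or only one data variable.
\end{abstract}

\maketitle

\section{Introduction and motivation}

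The question addressed in this note arises from \cite{BCH}, where Baldi, Corsi and Hosni model inference from data as the selection of the least rejected hypotheses. From a common blueprint they obtain three consequence relations, based on likelihood, on p-values and on Ulam--R\'enyi games, and they compare them by the rules of inference they satisfy. For the third they also prove a completeness theorem, whose calculus contains a rule of a new shape:
\[
\infer[\text{(UMO)}.]{\Delta,\gamma\nm\psi}{\Delta\nm\psi & \{\Delta\setminus\{\delta\}\nm\psi\}_{\delta\in\Delta}}
\]
The second premiss is a familiar check of robustness: the conclusion must not hinge on any single observation. We call it a \emph{leave-one-out} premiss.

It is natural to try to carry the comparison through, and to determine \emph{all} the valid rules which can be written with the two kinds of premiss in (UMO). For the game-based relation, with a fixed number of hypotheses, an algorithm does this. We show that for the two probabilistic relations no algorithm does. For each fixed number $n\geq3$ of hypotheses, their valid rules of this shape are not even recursively enumerable, and the same is true of the blueprint with finite degrees of rejection. The rules we construct have no negative premisses, no side conditions and no connectives on the left of $\nm$. When they fail, they already fail over two data variables.

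For likelihood-based consequence we also show that each ingredient is needed. Validity is decidable with two hypotheses, and it is decidable with one data variable. Validity over all data languages is decidable, for any fixed number of hypotheses, if leave-one-out premisses are excluded.

The completeness theorem of \cite{BCH} concerns the derivation of individual true statements $\Delta\nm\psi$. Our lower bound concerns the rules themselves. It does not exclude a theorem of the former kind for the probabilistic relations. It shows that any effective sound calculus for them misses some valid rules, and that the soundness of a proposed new rule cannot in general be checked mechanically.

The next subsection recalls what we need from \cite{BCH}. Earlier work is discussed in Section \ref{sec:related}.

\subsection{Rejection-based consequence relations}

Let $\Hy=\{H_1,\dots,H_n\}$, with $n\geq2$, and $\D\neq\emptyset$ be finite sets of propositional variables, for hypotheses and data respectively. They may overlap. They generate the sets of formulas $\fm_\Hy$ and $\fm_\D$, and a \emph{datum} is a member of $\fm_\D$. The formula $T$ says that exactly one hypothesis is true. All multisets are finite, a comma denotes their sum, and $\Delta\setminus\{\delta\}$ removes one occurrence of $\delta$.

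Given real numbers $r_\delta(H)$, for $\delta\in\fm_\D$ and $H\in\Hy$, put
\[
r_\Delta(H)=\sum_{\delta\in\Delta}r_\delta(H),\qquad \maxh_\Delta=\argmin_{H\in\Hy}r_\Delta(H).
\]
For $\psi\in\fm_\Hy$, let $\Delta\nm\psi$ mean that $T,H\models\psi$ for all $H\in\maxh_\Delta$. We call any relation obtained in this way \emph{additive}. Note that $\maxh_\Delta$ is never empty.

Three classes of additive relations with $n$ hypotheses come from \cite{BCH}. In each of them $\D$ ranges over all finite sets unless we say otherwise. The letter $P$ denotes a probability function with $P(T)=1$ and $P(H)>0$ for all $H\in\Hy$.
\begin{itemize}
\item $\cR_n$ consists of the blueprint RJ-consequences with finite degrees. Here $r\geq0$; $r_\gamma\geq r_\delta$ if $T,\gamma\models\delta$; $r_\delta(H)=0$ if $T,H\models\delta$; and $r_\delta(H)>0$ if $T,\delta\models\neg H$.
\item $\cL_n$ consists of the likelihood-based $l$RJ-consequences, for which $r_\delta(H)=1-P(\delta\mid H)$.
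\item $\cA_n$ consists of the $\alpha$RJ-consequences. Each $H_i$ has a closure operator $\tau_i$ on data and a threshold $\alpha_i\in[0,1)$. If the p-value $P(\tau_i(\delta)\mid H_i)$ is at most $\alpha_i$, then $r_\delta(H_i)$ is one minus the p-value. Otherwise it is $0$.
\end{itemize}
We have $\cL_n\subseteq\cR_n$ \cite[Section 3.1]{BCH}. Also $\cL_n\subseteq\cA_n$: let $\tau_i$ be the identity and let $\alpha_i$ be the largest value below $1$ taken by $P(\cdot\mid H_i)$.

A fourth class, $\cU_n$, consists of the game-based uRJ-consequences. Here $\D=\Hy$, a secret hypothesis and a bound $m$ on lies are given, and $r_\Delta(H)$ counts the members of $\Delta$ which contradict $T\land H$. A count above $m$ is replaced by $\infty$. All degrees are $\infty$ if this happens to the secret, or if a member of $\Delta$ contradicts $T$. Only hypotheses of finite degree may belong to $\maxh_\Delta$.

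\subsection{Plan of the paper}

Section \ref{sec:rules} makes the notion of a rule precise. Section \ref{sec:counting} translates Diophantine equations into systems of strict inequalities. Section \ref{sec:three} expresses such systems by premisses, and arrives at our main result, Theorem \ref{thm:main}. Section \ref{sec:decidable} gives the matching decidability results, and Section \ref{sec:conclusion} sums up. Two of the proofs are in the Appendix.

\section{Rules with leave-one-out premisses}\label{sec:rules}

We use a wide notion of rule for the upper bounds, and a narrow one for the lower bound. A \emph{schematic formula} is a Boolean combination of formula variables and of the constants $H_1,\dots,H_n$. A \emph{context} is a finite list, possibly empty and possibly with repetitions, of multiset variables and schematic formulas. Below, $s,t$ are contexts and $\gamma,\psi$ are schematic formulas.

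\begin{definition}\label{def:rule}
A \emph{rule} has a conclusion of the form $t\nm\psi$ and finitely many premisses, each of which is
\begin{enumerate}
\item a statement $t\nm\psi$ or its negation, or
\item a classical side condition $\models\gamma$, or
\item a \emph{leave-one-out premiss} $\{s,t\setminus\{\delta\}\nm\psi\}_{\delta\in t}$, or the same with $\nm$ negated, where $\delta$ does not occur in $s$, $t$ or $\psi$.
\end{enumerate}
An \emph{instance} assigns multisets of data to the multiset variables and formulas to the formula variables, so that only data stand on the left of $\nm$ and only members of $\fm_\Hy$ on the right. A \emph{counterexample} is a relation together with an instance whose premisses hold and whose conclusion fails. The rule is \emph{valid} in a class if it has no counterexample there.
\end{definition}

All the rules which \cite{BCH} considers for these relations are of this form.

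\begin{definition}\label{def:umolike}
A rule is \emph{UMO-like} if each of its premisses has one of the two forms
\begin{equation}\label{eq:forms}
t\nm\psi,\qquad\qquad \{t\setminus\{\delta\}\nm\psi\}_{\delta\in t},
\end{equation}
it contains no constants, its contexts are lists of variables, and no formula variable occurs both in a context and on the right of $\nm$.
\end{definition}

Such rules, of which (UMO) is one, do not distinguish between our three additive classes.

\begin{proposition}\label{prop:transfer}
A UMO-like rule is valid in any one of $\cL_n$, $\cA_n$, $\cR_n$ if and only if it is valid for all additive relations with $n$ hypotheses.
\end{proposition}

\begin{proof}
Since $\cL_n\subseteq\cA_n\cap\cR_n$, it suffices to turn an additive counterexample into one in $\cL_n$. Replace each of the finitely many data $\delta$ in it by a fresh variable $d_\delta$. Make these variables independent given each $H$, with
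\[
P(d_\delta\mid H)=\varepsilon-\varepsilon^2r_\delta(H)
\]
for a small $\varepsilon>0$. The degree $r_\Delta(H)$ becomes $(1-\varepsilon)|\Delta|+\varepsilon^2r_\Delta(H)$, so no set $\maxh_\Delta$ changes.
\end{proof}

\begin{remark}
As $\varepsilon$ is arbitrarily small, the proposition still holds if the thresholds in $\cA_n$ are fixed positive numbers, such as $0.05$. It also holds for ordinary maximum likelihood on independent trials, where $r_\delta(H)=-\log P(\delta\mid H)$ and only data of positive probability under every hypothesis are admitted. For this, take $P(d_\delta\mid H)=\varepsilon\exp(-r_\delta(H))$ in the proof.
\end{remark}

\section{Counting constraints}\label{sec:counting}

We start from the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}: the polynomials with integer coefficients which have a \emph{positive zero}, that is a zero in the positive integers, form a recursively enumerable set which is complete under many-one reductions.

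Two obstacles stand between this theorem and UMO-like rules. First, two data variables provide only finitely many inequivalent data, whereas a polynomial may involve any number of products. Second, a true statement $\Delta\nm\psi$ remains true when the degrees are slightly perturbed, so premisses of the forms \eqref{eq:forms} cannot impose equations on degrees. We deal with the two obstacles in turn.

\subsection{Two multipliers suffice}

The reduction of many multiplications to two is due to Glivick\'y and Pudl\'ak \cite{GP}, and the positional coding below is that of Bogart, Goodrick, Nguyen and Woods \cite[Section 3]{BGNW}. We prove the version we need.

\begin{lemma}\label{lem:two}
From an integer polynomial $F$ one can compute a finite system $E$ of equations of the forms
\[
z=1,\qquad z=z',\qquad z+z'=z'',\qquad Az=z',\qquad Bz=z',
\]
where $A$ and $B$ are two of the unknowns, such that $E$ is solvable in positive integers if and only if $F$ has a positive zero. In that case $E$ has such a solution with $1<B<A$.
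\end{lemma}

\begin{proof}
Write $F$ as a difference of two nonzero polynomials with natural coefficients, and name their subterms. Then $F=0$ becomes a system in positive unknowns $z_1,\dots,z_q$, consisting of equations of the first three forms and of equations $z_iz_j=z_k$. Add positive unknowns $A,B,z_0$ and $z_{ij}$, for $0\leq i,j\leq q$, subject to
\begin{equation}\label{eq:digits}
\begin{gathered}
z_1,\dots,z_q<z_0,\qquad z_{ij}<B,\\
A=\sum_{i=0}^q z_iB^{q-i},\qquad Az_j=\sum_{i=0}^q z_{ij}B^{q-i}.
\end{gathered}
\end{equation}
The case $j=0$ gives $z_0^2B^q\leq Az_0<B^{q+1}$. Hence all products $z_iz_j$ are below $B$. By uniqueness of expansions in base $B$, we get $z_{ij}=z_iz_j$. Conversely, any positive $z_1,\dots,z_q$ extend to a solution of \eqref{eq:digits} with $B=z_0^2+1$, and then $1<B<A$. So each equation $z_iz_j=z_k$ may be replaced by $z_{ij}=z_k$. Slack unknowns and Horner's scheme bring \eqref{eq:digits} into the required form.
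\end{proof}

\begin{example}
Let $z_0=3$, $z_1=2$ and $B=10$, so that $A=32$. The digits of $Az_0=96$ and $Az_1=64$ are the four products $z_iz_j$.
\end{example}

\subsection{From equations to strict inequalities}

An inequality between vectors of $\R^2$ is always meant to hold in both coordinates.

\begin{definition}\label{def:counting}
A \emph{counting system} is a finite set of conditions on real unknowns, each of the form $\ell>0$ or $\Cnt(\sigma;u)$. Here $\ell$ is a homogeneous linear form with rational coefficients, $\sigma$ and $u$ are pairs of such forms, and
\[
\Cnt(\sigma;u)\quad\text{means that}\quad\sigma>ku\text{ for some integer }k\geq0.
\]
A solution is \emph{witnessed} if there are linearly independent $a,b\in\R^2$ such that for each condition $\Cnt(\sigma;u)$ we have
\begin{equation}\label{eq:witness}
g>u\quad\text{and}\quad\sigma>kg
\end{equation}
for some $g\in\{\pm a,\pm b,\pm(a+b)\}$ and some integer $k\geq0$.
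\end{definition}

In the next section $k$ will be the size of a multiset, and $g$ will describe the datum repeated in it. Witnessed solutions are those which we shall realise with two data variables.

Given $F$, take $E$ from Lemma \ref{lem:two}. The counting system $\Sy_F$ has real unknowns $z$ and $z^*$ for each unknown $z$ of $E$, including $A$ and $B$, and three further unknowns $\eta$, $L$ and $e$. It contains the condition $e>0$, and every constant term below is understood to be multiplied by the \emph{unit} $e$. Solutions can be rescaled, so we may argue as if $e=1$.

Write $\Mul(z,z',M,\varepsilon)$ for the pair of conditions
\begin{align*}
&\Cnt\big((z+\varepsilon,\,-z'+\varepsilon);\ (1-\eta,\,-M-\eta)\big),\\
&\Cnt\big((-z+\varepsilon,\,z'+\varepsilon);\ (-1-\eta,\,M-\eta)\big).
\end{align*}
Together they say that for some integers $k,k'\geq0$,
\begin{align}
k(1-\eta)-\varepsilon&<z<k'(1+\eta)+\varepsilon,\label{eq:mul1}\\
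k'(M-\eta)-\varepsilon&<z'<k(M+\eta)+\varepsilon.\label{eq:mul2}
\end{align}
The remaining conditions of $\Sy_F$ are as follows.
\begin{itemize}
\item[(S1)] $\eta>0$ and $2<A<L$; and $z>1/2$ and $z^*+\eta<L$ for each unknown $z$ of $E$.
\item[(S2)] $\Cnt\big((1/3000,\,-L);\ (\eta/3,\,-A)\big)$.
\item[(S3)] $\Mul(z,z^*,A,\eta)$ for each unknown $z$ of $E$.
\item[(S4)] The two sides of each equation of $E$ of the first three forms differ by less than $1/10$.
\item[(S5)] $\Mul(z,z',M,1/10)$ for each equation $Mz=z'$ of $E$, where $M$ is $A$ or $B$.
\end{itemize}
The idea is that (S2) makes the tolerance $\eta$ small compared with the reciprocals of the unknowns of $E$. Then (S3) puts each of them very near an integer, and by (S4) and (S5) these integers solve $E$ exactly.

\begin{proposition}\label{prop:system}
If $\Sy_F$ has a solution, then $F$ has a positive zero. If $F$ has a positive zero, then $\Sy_F$ has a witnessed solution.
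\end{proposition}

The estimates which prove this are in the Appendix.

\section{Reasoning with three hypotheses}\label{sec:three}

In this section $n\geq3$. In an additive relation we attach to each multiset $\Theta$ the vector $w(\Theta)=(x(\Theta),y(\Theta))$, where
\[
x(\Theta)=r_\Theta(H_1)-r_\Theta(H_3),\qquad y(\Theta)=r_\Theta(H_2)-r_\Theta(H_3).
\]
The vector of a multiset is the sum of the vectors of its members. Each statement in Table \ref{tab:plane} implies the condition beside it.

\begin{table}[ht]
\centering
\begin{tabular}{l|l}
Statement & Condition on $w(\Theta)$\\ \hline
$\Theta\nm H_1$ & $x<0$ and $x<y$\\
$\Theta\nm H_2$ & $y<0$ and $y<x$\\
$\Theta\nm H_3$ & $x>0$ and $y>0$\\
$\Theta\nm H_1\lor H_2$ & $x<0$ or $y<0$
\end{tabular}
\medskip
\caption{Consequences as regions of the plane}\label{tab:plane}
\end{table}

Call an additive relation \emph{dense} if the vectors $w(\Theta)$ are dense in $\R^2$ and, for every datum $\delta$ and every $i>3$, $r_\delta(H_i)$ is the mean of $r_\delta(H_1)$, $r_\delta(H_2)$ and $r_\delta(H_3)$. In a dense relation the implications of Table \ref{tab:plane} are equivalences. Indeed, under each of the four conditions the first three degrees are not all equal, so their mean is not minimal.

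\subsection{Expressing linear inequalities}

\begin{lemma}\label{lem:linear}
Let $I$ be a strict homogeneous linear inequality, with rational coefficients, in quantities $x(\Gamma)$ and $y(\Gamma)$, where the $\Gamma$ are multiset variables. One can compute six premisses of the form $t\nm H_i$, with $i\leq3$ and $t$ a list of these and of fresh multiset variables, such that:
\begin{enumerate}
\item in any additive relation, an assignment satisfying the premisses satisfies $I$;
\item in a dense relation, an assignment satisfying $I$ extends to the fresh variables so as to satisfy the premisses.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $f_{ij}(\Theta)=r_\Theta(H_i)-r_\Theta(H_j)$, and let $\{h,i,j\}=\{1,2,3\}$. We first express $f_{ij}(s)>f_{ij}(t)$, for contexts $s$ and $t$. Take a fresh variable $U$ and the two premisses
\[
s,U\nm H_j,\qquad\qquad t,U\nm H_i.
\]
They imply $f_{ij}(s,U)>0>f_{ij}(t,U)$, and so $f_{ij}(s)>f_{ij}(t)$. In a dense relation they hold as soon as
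\[
-f_{ij}(s)<f_{ij}(U)<-f_{ij}(t),\qquad f_{hj}(U)>-f_{hj}(s),\qquad f_{hi}(U)>-f_{hi}(t).
\]
If $f_{ij}(s)>f_{ij}(t)$, these conditions define a nonempty open set of values of $w(U)$: satisfy the first, and then make the degree of $H_h$ large. So a suitable $U$ exists.

Now clear denominators and write $I$ as $x(s)-x(t)>y(t')-y(s')$, for suitable contexts $s,t,s',t'$. With $V$ fresh, consider
\[
x(s)>x(t,V),\qquad x(V)-y(V)>0,\qquad y(s',V)>y(t').
\]
Since $x=f_{13}$, $x-y=f_{12}$ and $y=f_{23}$, each of these is expressed by two premisses. Together they say that $x(s)-x(t)>x(V)>y(V)>y(t')-y(s')$. This implies $I$. If $I$ holds in a dense relation, such a $V$ exists.
\end{proof}

\subsection{Leave-one-out premisses can count}

Ordinary premisses see only the total vector of a multiset, while leave-one-out premisses constrain each of its members. By Table \ref{tab:plane}, $\{t\setminus\{\delta\}\nm H_3\}_{\delta\in t}$ implies that every member of $t$ lies below $w(t)$ in both coordinates. Similarly, $\{t\setminus\{\delta\}\nm H_1\lor H_2\}_{\delta\in t}$ implies that every member lies above $w(t)$ in some coordinate.

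We move $w(t)$ to a chosen place by adding an auxiliary multiset to $t$. The difficulty is that the members of this multiset must pass the same test.

\begin{proposition}\label{prop:premisses}
From a counting system $\Sy$ one can compute a finite set $\Pi$ of premisses of the forms \eqref{eq:forms}, whose contexts are lists of multiset variables and whose right-hand sides are those of Table \ref{tab:plane}, such that for every $n\geq3$:
\begin{enumerate}
\item if an instance of $\Pi$ holds in an additive relation, then $\Sy$ has a solution;
\item if $\Sy$ has a witnessed solution, then an instance of $\Pi$ holds in a member of $\cL_n$ with $\D=\{d_1,d_2\}$ disjoint from $\Hy$.
\end{enumerate}
In \textup{(2)} the distributions $P_i=P(\cdot\mid H_i)$ on the four valuations of $\D$ can be taken strictly positive, with $P_1,P_2,P_3$ affinely independent and the other $P_i$ equal to their mean.
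\end{proposition}

\begin{proof}
Represent each unknown $z$ of $\Sy$ by $x(Z_z)$, where $Z_z$ is a multiset variable. Express each condition $\ell>0$ by Lemma \ref{lem:linear}. For each condition $\Cnt(\sigma;u)$ take fresh variables $\Gamma,U_0,U_1,U_2$, and let $t_i$ be the context $\Gamma,U_i$. Put in $\Pi$ the premisses
\begin{equation}\label{eq:loo}
\{t_0\setminus\{\delta\}\nm H_3\}_{\delta\in t_0},\qquad
\{t_i\setminus\{\delta\}\nm H_1\lor H_2\}_{\delta\in t_i}\quad(i=1,2),
\end{equation}
together with those which Lemma \ref{lem:linear} provides for the inequalities
\begin{equation}\label{eq:aux}
\begin{aligned}
x(t_1)&>u_1,\qquad & y(t_1)&>y(t_0),\qquad & \sigma_1&>x(\Gamma),\\
y(t_2)&>u_2, & x(t_2)&>x(t_0), & \sigma_2&>y(\Gamma).
\end{aligned}
\end{equation}

(1) Let $\delta\in\Gamma$. The premiss for $t_0$ gives $w(\delta)<w(t_0)$. The premiss for $t_1$ gives $x(\delta)>x(t_1)$ or $y(\delta)>y(t_1)$. The latter is impossible, because $y(t_1)>y(t_0)>y(\delta)$. Hence $x(\delta)>u_1$. In the same way $t_2$ gives $y(\delta)>u_2$. Summing over $\Gamma$, we obtain $\sigma>w(\Gamma)\geq|\Gamma|\,u$. So the numbers $x(Z_z)$ solve $\Sy$.

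(2) Let $a,b$ witness a solution, and call $\pm a,\pm b,\pm(a+b)$ the \emph{small} vectors. The lattice $\Z a+\Z b$ meets every translate of the positive quadrant, so it contains a vector $v$ which exceeds all the small vectors. Fix $K>\max(v_1,v_2)$. Choose $c\in\R^2$, with $c_1$ and $-c_2$ large, so that each of the \emph{large} vectors
\[
\pm c,\qquad\pm(c+a),\qquad\pm(c+b)
\]
has a coordinate above $K$. This is an open condition, so we may also require that $c=\lambda a+\mu b$ with $1,\lambda,\mu$ linearly independent over $\mathbb Q$. By Kronecker's theorem \cite[Chapter XXIII]{HW}, $\Z^2+\Z(\lambda,\mu)$ is then dense in $\R^2$, and hence so is $\Lambda=\Z a+\Z b+\Z c$. The finite sums of small vectors are exactly the elements of $\Z a+\Z b$. The finite sums of large vectors are exactly the elements of $\Lambda$.

Let $(x_j,y_j)$, for $j=1,\dots,4$, be the vectors $a$, $b$, $c$ and $-(a+b+c)$. Multiplying the solution and $a,b,c,v,K$ by one small positive number, we may assume that all $|x_j|$ and $|y_j|$ are below $1/4$. Let $\omega_1,\dots,\omega_4$ be the conjunctions which describe the valuations of $\D$, and set
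\[
P_1(\omega_j)=\tfrac14-x_j,\qquad P_2(\omega_j)=\tfrac14-y_j,\qquad P_3(\omega_j)=\tfrac14.
\]
These are strictly positive distributions. They are affinely independent because $a$ and $b$ are linearly independent. Let the other $P_i$ be their mean, and give the hypotheses equal probability.

In the resulting $l$RJ-consequence, $w(\delta)$ is the sum of the $(x_j,y_j)$ with $\omega_j\models\delta$. In particular $w(\neg\delta)=-w(\delta)$. So every small vector and every large vector is the vector of a datum, which we call small or large accordingly. It follows that the relation is dense.

The conditions $\ell>0$ and \eqref{eq:witness} are strict. So we can choose multisets $Z_z$ such that the numbers $x(Z_z)$ satisfy them, with the same $g$ and $k$ as the given solution. For a condition $\Cnt(\sigma;u)$, choose:
\begin{itemize}
\item $\Gamma$ to consist of $k$ copies of a small datum with vector $g$;
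\item $U_0$ to consist of small data, with $w(t_0)=v$;
\item $U_1$ to consist of large data, with $u_1<x(t_1)<g_1$ and $v_2<y(t_1)<K$;
\item $U_2$ to consist of large data, with $u_2<y(t_2)<g_2$ and $v_1<x(t_2)<K$.
\end{itemize}
This is possible because $v-kg\in\Z a+\Z b$, $g>u$, and $\Lambda$ is dense. The inequalities \eqref{eq:aux} hold, and Lemma \ref{lem:linear} supplies values for all the remaining variables.

It remains to check \eqref{eq:loo}. Every member of $t_0$ is small, so deleting it leaves a vector with both coordinates positive. Deleting a member of $\Gamma$ from $t_1$ leaves a negative first coordinate. Both coordinates of $w(t_1)$ are below $K$, since $g_1<v_1<K$, so deleting a large datum also leaves a negative coordinate. The case of $t_2$ is symmetric. By Table \ref{tab:plane}, the three premisses hold.
\end{proof}

\subsection{An undecidability result}

To obtain a UMO-like rule we have only to remove the constants from $\Pi$.

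\begin{theorem}\label{thm:main}
Let $n\geq3$. From an integer polynomial $F$ one can compute a UMO-like rule $\rho_F$ such that:
\begin{enumerate}
\item if $F$ has no positive zero, then $\rho_F$ is valid for all additive relations with $n$ hypotheses;
\item if $F$ has a positive zero, then $\rho_F$ has a counterexample in $\cL_n$ with $\D=\{d_1,d_2\}$ disjoint from $\Hy$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Pi$ be given by Proposition \ref{prop:premisses} for $\Sy_F$. Take formula variables $\varphi_1,\dots,\varphi_n$, and put $\theta_i=\varphi_i\land\bigwedge_{j<i}\neg\varphi_j$. Let $\Pi'$ result from $\Pi$ by replacing each $H_i$ with $\theta_i$. With fresh multiset variables $W_i$, the rule is
\[
\infer[(\rho_F).]{W_1\nm\varphi_1\land\neg\varphi_1}{\Pi' & W_1\nm\theta_1 & \cdots & W_n\nm\theta_n}
\]
In an additive relation the conclusion never holds, so the counterexamples are the instances which satisfy the premisses.

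(1) Suppose that there is an additive counterexample. Each $\theta_i$ is entailed, modulo $T$, by some hypothesis, since $\maxh_{W_i}\neq\emptyset$. There are $n$ of these formulas and they are pairwise incompatible, so each is equivalent modulo $T$ to exactly one hypothesis. After renumbering the hypotheses, an instance of $\Pi$ holds. By Propositions \ref{prop:premisses} and \ref{prop:system}, $F$ has a positive zero.

(2) By the same propositions, an instance of $\Pi$ holds for distributions $P_1,\dots,P_n$ as in Proposition \ref{prop:premisses}. Put $\varphi_i=H_i$. The $P_i$ are interior points of a three-dimensional simplex. If $n>3$, move $P_4,\dots,P_n$ from the centre of the triangle $P_1P_2P_3$ to distinct points of a nearby small circle, lying in a different plane parallel to the triangle. The instance of $\Pi$ consists of finitely many true statements $\Delta\nm\psi$. A sufficiently small move does not enlarge any of their sets $\maxh_\Delta$, so they remain true.

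Each $P_i$ is now a vertex of the convex hull of the distinct points $P_1,\dots,P_n$. Hence, for some reals $k_1,\dots,k_4$, the sum $\sum_jk_jP_h(\omega_j)$ is maximal at $h=i$ only. This condition is open, and it is preserved by positive scaling and by adding one constant to all the $k_j$. So we may take the $k_j$ to be natural numbers. Let $W_i$ contain $k_j$ copies of each $\omega_j$. Then $\maxh_{W_i}=\{H_i\}$, and all the premisses hold.
\end{proof}

\begin{corollary}\label{cor:pi}
Let $n\geq3$. The UMO-like rules valid in $\cL_n$, equivalently in $\cA_n$ or in $\cR_n$, form a $\Pi^0_1$-complete set. Hence no calculus whose derivable rules are recursively enumerable is sound for one of these classes and derives all its valid UMO-like rules. Moreover, no computable function of an invalid UMO-like rule bounds the size of the multisets in its smallest counterexample.
\end{corollary}

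\begin{proof}
By Proposition \ref{prop:transfer}, whose proof preserves the sizes of multisets, we may work with all additive relations. Given a rule and a bound on the sizes, there are finitely many instances, up to renaming the data and up to equivalence of the right-hand sides. For each of them, being a counterexample is a Boolean combination of linear inequalities in the degrees, whose satisfiability is decidable. So invalidity is recursively enumerable, and a computable bound on the sizes would make it decidable. By Theorem \ref{thm:main}, the existence of a positive zero reduces to invalidity.
\end{proof}

\begin{remark}
The contradictory conclusion is only a convenience. Build $\Pi$ from the polynomial $F^2+1-z$, with $z$ new, which always has positive zeros. Let $s$ be $Z_e,Z_e,Z_e$ and let $t$ be $Z_z,Z_z$. Add the premiss $s,U\nm H_3$, with $U$ fresh, and take $t,U\nm\neg H_1$ as the conclusion. The premisses are now always satisfiable. In a counterexample $x(t,U)\leq0<x(s,U)$, so $z<3e/2$. The rounding in the proof of Proposition \ref{prop:system} then sends $z$ to $1$, which yields a positive zero of $F$. Conversely, a positive zero of $F$ gives a witnessed solution with $z=e$, and then $U$ can be chosen as in Lemma \ref{lem:linear} so that also $t,U\nm H_1$. The constants are removed as before.
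\end{remark}

\begin{remark}\label{rem:uniform}
The set $\Pi$ does not depend on $n$. So if rules may name three hypotheses, validity for all $n\geq3$ simultaneously is not recursively enumerable either.
\end{remark}

\section{Decidable cases}\label{sec:decidable}

Theorem \ref{thm:main} uses three hypotheses, two data variables, leave-one-out premisses and freely varying degrees. The next result removes these one at a time. It applies to the wide notion of rule of Definition \ref{def:rule}.

\begin{theorem}\label{thm:decidable}
Let $n\geq2$ be fixed. Validity is decidable:
\begin{enumerate}
\item for all rules in $\cL_2$, whether $\D$ is fixed or ranges over all finite sets;
\item for all rules in the members of $\cL_n$ with $\D=\{d\}$, where $d\notin\Hy$;
\item for rules without leave-one-out premisses in $\cL_n$, where $\D$ ranges over all finite sets;
\item for all rules in $\cU_n$.
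\end{enumerate}
\end{theorem}

The proof is given in the Appendix. The reason for (1) is that, with two hypotheses, a datum acts through a single number. Repeating the datum multiplies this number by an integer, which amounts to divisibility, and existential arithmetic with addition and divisibility is decidable. With three hypotheses the same integer multiplies two numbers at once, and this is what Section \ref{sec:counting} exploits.

By Proposition \ref{prop:transfer}, part (1) also decides the UMO-like rules valid in $\cA_2$ and in $\cR_2$. For likelihood over fixed languages we obtain a complete classification.

\begin{corollary}\label{cor:dichotomy}
Fix disjoint $\Hy$ and $\D$. Validity of rules for all $l$RJ-consequences over $\Hy$ and $\D$ is decidable if $|\Hy|=2$ or $|\D|=1$. In every other case, even the valid UMO-like rules are not recursively enumerable.
\end{corollary}

\begin{proof}
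Combine Theorems \ref{thm:main} and \ref{thm:decidable}. A counterexample over two data variables extends to any larger $\D$ by treating the other variables as independent fair coins.
\end{proof}

\section{Conclusion and further work}\label{sec:conclusion}

We asked whether the valid rules of the consequence relations of \cite{BCH} can be determined in full, once premisses like those of (UMO) are admitted. Table \ref{tab:summary} collects the answers. For likelihood-based consequence, an algorithm exists when a null hypothesis is compared with a single alternative. With a second alternative and two binary observables, the problem is as hard as deciding Diophantine equations.

\begin{table}[ht]
\centering
\small
\begin{tabular}{ll|cc}
Relations & Rules & $n=2$ & fixed $n\geq3$\\ \hline
$\cL_n$, $\cA_n$, $\cR_n$ & UMO-like & decidable & $\Pi^0_1$-complete\\
$\cL_n$, fixed $\D$, $|\D|\geq2$ & all, or UMO-like & decidable & not r.e.\\
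$\cL_n$, fixed $\D$, $|\D|=1$ & all & decidable & decidable\\
$\cL_n$ & no leave-one-out & decidable & decidable\\
$\cU_n$ & all & decidable & decidable
\end{tabular}
\medskip
\caption{The validity problem for rules. A fixed $\D$ is disjoint from $\Hy$.}\label{tab:summary}
\end{table}

\subsection{Related and future work}\label{sec:related}

The practice of describing non-monotonic consequence by its rules owes much to \cite{KLM,LM}, where short finite lists suffice. Probabilistic semantics are known to behave less well. The closest precedent for our result is due to Paris and Simmonds \cite{PS}. They show that the threshold consequence relations of Hawthorne and Makinson \cite{HM} have no finite complete set of Horn rules, and they give an explicit infinite one. Failures of finite axiomatisability are also known for comparative probability \cite{IIMM} and for measurable majorities \cite{MP}. Corollary \ref{cor:pi} concerns different relations and a different shape of rule, and its obstruction is of a stronger kind, since it excludes effective infinite lists as well. Additive inference from multisets of cases has been axiomatised by Gilboa and Schmeidler \cite{GS} under a diversity assumption. Theirs is a representation theorem, and it does not address the decision problem for rules.

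Undecidability is known for more expressive languages. Ibeling, Icard and Moss\'e \cite{IIM} obtain it for a probability logic which can state conditional independence between variables of unrestricted range. Piskac and Kuncak \cite{PK} obtain it for quantified constraints on multisets with cardinalities, by a reduction from Hilbert's tenth problem. The idea that a sum of equal terms encodes a product is familiar from that setting, and, as noted above, Lemma \ref{lem:two} adapts \cite{GP,BGNW}. What we add is that products can be enforced by qualitative premisses which mention neither cardinalities nor equations, over a fixed finite language, and that the smallest such language can be identified.

Three questions remain open. We have not treated the blueprint consequence with infinite degrees. We do not know the least number of leave-one-out premisses for which validity is undecidable. Finally, our lower bound needs either a fixed number of hypotheses or, as in Remark \ref{rem:uniform}, names for three of them. It does not cover rules without constants which are required to hold for every number of hypotheses at once.

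\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{prop:system}]
Take a solution of $\Sy_F$, rescaled so that $e=1$. We round it to a solution of $E$ in positive integers, which suffices by Lemma \ref{lem:two}.

\emph{The tolerance is small.} Put $Q=L/A$, so that $Q>1$. By (S2) there is $k$ with $k\eta/3<1/3000$ and $kA>L$. Hence
\begin{equation}\label{eq:eta}
Q\eta<1/1000.
\end{equation}

\emph{The unknowns are near integers.} Let $z$ be an unknown of $E$, and let $k,k'$ satisfy \eqref{eq:mul1} and \eqref{eq:mul2} for $\Mul(z,z^*,A,\eta)$. Then $k'(A-\eta)<z^*+\eta<L$, so $k'<2Q$. If $k\geq k'+1$, then \eqref{eq:mul1} gives
\[
(k'+1)(1-\eta)-\eta<k'(1+\eta)+\eta,
\]
so $1<(2k'+3)\eta<7Q\eta$, contrary to \eqref{eq:eta}. Thus $k\leq k'$. Now \eqref{eq:mul2} gives
\[
(k'-k)A<(k+k'+2)\eta<6Q\eta<1,
\]
so $k=k'$. Call this integer $\bar z$. By \eqref{eq:mul1} we have $|z-\bar z|<(\bar z+1)\eta$, and $z>1/2$ excludes $\bar z=0$. Therefore
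\begin{equation}\label{eq:near}
1\leq\bar z<2Q,\qquad |z-\bar z|<2\bar z\eta<0.01.
\end{equation}

\emph{The linear equations hold.} By (S4) and \eqref{eq:near}, after rounding the two sides of an equation of the first three forms differ by less than $0.13$. Being integers, they are equal.

\emph{The products hold.} Let $Mz=z'$ belong to $E$, and let $k,k'$ satisfy \eqref{eq:mul1} and \eqref{eq:mul2} for the corresponding condition (S5). By \eqref{eq:near},
\begin{gather*}
k(1-\eta)<\bar z+0.11<(\bar z+1)(1-\eta),\\
k'(1+\eta)>\bar z-0.11>(\bar z-1)(1+\eta).
\end{gather*}
Hence $k\leq\bar z\leq k'$. Since $M>\eta$, it follows from \eqref{eq:mul2} that $|z'-\bar zM|<0.1+\bar z\eta$. Put $N=\bar z\bar M$. Applying \eqref{eq:near} to $z'$ and to $M$, we get
\[
|\overline{z'}-N|<0.01+0.1+\bar z\eta+2N\eta\leq0.11+3N\eta.
\]
In particular $N(1-3\eta)<\overline{z'}+0.11$, so $N<2\overline{z'}<4Q$. Then $3N\eta<0.012$ by \eqref{eq:eta}, and so $\overline{z'}=N$. This proves the first claim.

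For the second, take a solution of $E$ in positive integers with $1<B<A$. Put $e=1$ and $z^*=Az$, and choose an integer $L$ greater than every $z^*+1$. For a sufficiently small $\eta>0$, conditions (S1) and (S4) hold. Put
\[
a=(1,\,-A),\qquad b=(-1+\eta/2,\,B),\qquad\text{so that}\qquad a+b=(\eta/2,\,B-A).
\]
The determinant of $a$ and $b$ is $B-A+A\eta/2$, which is nonzero for small $\eta$. We exhibit $g$ and $k$ satisfying \eqref{eq:witness} for each counting condition.
\begin{itemize}
\item In each condition $\Mul(z,z',A,\varepsilon)$ we have $(z,-z')=za$. For its two halves take $g=a$ and $g=-a$ respectively, with $k=z$.
\item In each condition $\Mul(z,z',B,1/10)$ we have $(z,-z')=-zb+(z\eta/2,0)$. Take $g=-b$ and $g=b$ respectively, with $k=z$. This works once $z\eta/2<1/10$.
\item For (S2) take $g=a+b$ and $k=L+1$. Then $g>(\eta/3,-A)$ and $k(B-A)<-L$, while $k\eta/2<1/3000$ for small $\eta$.
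\end{itemize}
So the solution is witnessed.
\end{proof}

\medskip

\begin{proof}[Proof of Theorem \ref{thm:decidable}]
We use the decidability of linear real arithmetic and of Presburger arithmetic, and the theorem of Bel'tyukov \cite{Bel} and Lipshitz \cite{Lip} that the existential theory of $(\Z;0,1,+,<,\mid)$ is decidable, where $\mid$ is divisibility.

Over a fixed language there are finitely many formulas up to classical equivalence, and all the relations in the theorem respect this equivalence. So in that case we can go through all values of the formula variables and check the side conditions directly. A multiset is then given by its vector of multiplicities.

\emph{Parts \textup{(2)} and \textup{(4)}.} In $\cU_n$, fix the secret. Whether $\Delta\nm\psi$ holds is decided by comparing linear forms in the multiplicities with each other, with $0$ and with $m$. A leave-one-out premiss is a finite conjunction with one clause for each datum: if its multiplicity in $t$ is positive, the relevant statement holds after one copy is removed. So the existence of a counterexample is a sentence of Presburger arithmetic.

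If $\D=\{d\}$, the data are $\top,\bot,d,\neg d$. Let $\Delta$ contain $k$ copies of $d$ and $k'$ copies of $\neg d$. Then $r_\Delta(H)$ is $(k'-k)P(d\mid H)$ plus a term independent of $H$. So $\maxh_\Delta$ depends only on the sign of $k'-k$ and on the weak ordering of the numbers $P(d\mid H)$. There are finitely many such orderings, and all of them occur. For each we again obtain a Presburger sentence.

\emph{Part \textup{(1)} with $\D$ fixed.} Take as real unknowns the numbers $P(\omega\mid H_i)$, where $\omega$ ranges over the valuations of $\D\cup\Hy$. They are subject only to linear conditions: they are nonnegative, they sum to $1$ for each $i$, and they vanish unless $\omega\models T\land H_i$. For each datum $\chi$, the number $f(\chi)=r_\chi(H_1)-r_\chi(H_2)$ is a linear form in them.

Choose, in each of the finitely many possible ways, which data occur in each multiset variable $\Gamma$. For each $\chi$ which occurs in $\Gamma$, introduce an unknown $Y_{\Gamma,\chi}$ and require that
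\begin{equation}\label{eq:div}
Y_{\Gamma,\chi}=k\,f(\chi)\quad\text{for some integer }k\geq1.
\end{equation}
Then $f(\Gamma)=\sum_\chi Y_{\Gamma,\chi}$. The set $\maxh_\Delta$ depends only on the sign of $f(\Delta)$. So, apart from \eqref{eq:div}, being a counterexample is a Boolean combination of linear inequalities with rational coefficients.

Once the integers $k$ are fixed, \eqref{eq:div} is linear too. Hence if there is a real solution there is a rational one. Multiply all unknowns by a common denominator, treated as a new positive unknown. All unknowns become integers, and the inequalities remain linear. For integers $Y$ and $f$, we have $Y=kf$ for some $k\geq1$ exactly when $Y=f=0$, or $f\mid Y$ and the two are both positive or both negative. The theorem of Bel'tyukov and Lipshitz now applies.

\emph{Bounding the language.} For the remaining claims $\D$ varies. Let the rule have formula variables $\gamma_1,\dots,\gamma_q$, and consider a counterexample in $\cL_n$. Enlarging $\D$, we may assume that $\Hy\subseteq\D$. Let $X$ be the set of valuations of $\D$, and let $X_0$ be the set of valuations of $\D_0=\Hy\cup\{d_1,\dots,d_q\}$, where the $d_j$ are new. Define $\pi\colon X\to X_0$ by keeping the values of $\Hy$ and giving $d_j$ the value of $\gamma_j$. Every valuation of $\Hy$ extends to a member of $\pi(X)$. So there is a map $\beta\colon X_0\to\pi(X)$ which keeps the values of $\Hy$ and is the identity on $\pi(X)$.

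Let $\gamma_j'$ be a formula over $\D_0$ which is true at $\omega$ exactly when $\beta(\omega)\models d_j$. If $\gamma_j\in\fm_\Hy$ we can take $\gamma'_j=\gamma_j$. The hypotheses and the $\gamma_j'$ take the same combinations of truth values as the hypotheses and the $\gamma_j$, so the side conditions are preserved. Push $P$ forward along $\pi$. Then each schematic formula keeps its degrees.

For each multiset variable $\Gamma$ add a further variable $d_\Gamma$, independent of the others given each hypothesis. If $\Gamma$ is nonempty, let $P(d_\Gamma\mid H)$ be the average of $P(\delta\mid H)$ over $\delta\in\Gamma$, and replace $\Gamma$ by $|\Gamma|$ copies of $d_\Gamma$. Each context keeps its degrees. So the conclusion still fails, and all premisses still hold, except possibly the leave-one-out ones. The new language depends only on $\Hy$ and on the rule.

\emph{Part \textup{(1)} with $\D$ varying.} For $n=2$, the values of $f(\Delta)$ for which $\Delta\nm\psi$ holds form one of the sets $\emptyset$, $(-\infty,0)$, $(0,\infty)$, $\R$. These sets and their complements are convex. If $\Gamma$ is nonempty and occurs in $t$, the new value of $f(s,t\setminus\{d_\Gamma\})$ is the average over $\delta\in\Gamma$ of the old values of $f(s,t\setminus\{\delta\})$. Deleting a schematic formula from $t$ gives the same value as before. So the leave-one-out premisses are preserved as well, and we are reduced to the case of a fixed language.

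\emph{Part \textup{(3)}.} By the above we may assume that the formula variables take values over $\D_0$, and that each $\Gamma$ consists of copies of $d_\Gamma$. By varying the number of copies and the probabilities of $d_\Gamma$, we can make $(r_\Gamma(H_1),\dots,r_\Gamma(H_n))$ any point of $[0,\infty)^n$, independently of everything else. Take these coordinates, and the conditional probabilities of the valuations of $\D_0$, as real unknowns. For each choice of the formulas, being a counterexample is a Boolean combination of linear inequalities in these unknowns, whose satisfiability is decidable.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BCH} P.~Baldi, E.~A. Corsi and H.~Hosni. A logical framework for data-driven reasoning. \emph{Logic Journal of the IGPL}, 33(3):jzae113, 2025. arXiv:2408.12346.

\bibitem{Bel} A.~P. Bel'tyukov. Decidability of the universal theory of natural numbers with addition and divisibility. \emph{Journal of Soviet Mathematics}, 14:1436--1444, 1980.

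\bibitem{BGNW} T.~Bogart, J.~Goodrick, D.~Nguyen and K.~Woods. Parametric Presburger arithmetic: complexity of counting and quantifier elimination. arXiv:1802.00974, 2018.

\bibitem{GS} I.~Gilboa and D.~Schmeidler. Inductive inference: an axiomatic approach. \emph{Econometrica}, 71(1):1--26, 2003.

\bibitem{GP} P.~Glivick\'y and P.~Pudl\'ak. A wild model of linear arithmetic and discretely ordered modules. \emph{Mathematical Logic Quarterly}, 63(6):501--508, 2017.

\bibitem{HW} G.~H. Hardy and E.~M. Wright. \emph{An Introduction to the Theory of Numbers}. Oxford University Press, fifth edition, 1979.

\bibitem{HM} J.~Hawthorne and D.~Makinson. The quantitative/qualitative watershed for rules of uncertain inference. \emph{Studia Logica}, 86(2):247--297, 2007.

\bibitem{IIMM} D.~Ibeling, T.~Icard, K.~Mierzewski and M.~Moss\'e. Probing the quantitative-qualitative divide in probabilistic reasoning. arXiv:2307.05659, 2023.

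\bibitem{IIM} D.~Ibeling, T.~Icard and M.~Moss\'e. On probabilistic and causal reasoning with summation operators. arXiv:2405.03069, 2024.

\bibitem{KLM} S.~Kraus, D.~Lehmann and M.~Magidor. Nonmonotonic reasoning, preferential models and cumulative logics. \emph{Artificial Intelligence}, 44:167--207, 1990.

\bibitem{LM} D.~Lehmann and M.~Magidor. What does a conditional knowledge base entail? \emph{Artificial Intelligence}, 55:1--60, 1992.

\bibitem{Lip} L.~Lipshitz. The Diophantine problem for addition and divisibility. \emph{Transactions of the American Mathematical Society}, 235:271--283, 1978.

\bibitem{Mat} Yu.~V. Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press, 1993.

\bibitem{MP} L.~S. Moss and A.~P. Pedersen. Measurable majorities are not finitely axiomatizable. arXiv:2606.25954, 2026.

\bibitem{PS} J.~B. Paris and R.~Simmonds. O is not enough. \emph{Review of Symbolic Logic}, 2(2):298--309, 2009.

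\bibitem{PK} R.~Piskac and V.~Kuncak. Decision procedures for multisets with cardinality constraints. In \emph{Verification, Model Checking, and Abstract Interpretation (VMCAI 2008)}. Springer, 2008.

\end{thebibliography}

\end{document}
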